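# A Short Proof That Minimum Entropy Search Learns an I-map

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposable Markov network can be learned by adding links so as to lower its entropy. Xiang, Wong and Cercone proved that, from any initial network, a sequence of such additions reaches the entropy of the domain model and ends at an I-map. Their proof locates a false independence relation in a junction forest and repairs it through a case analysis. We give a short, self-contained proof that needs neither operation. It rests on one observation: making the two sides of a separator conditionally independent preserves every clique marginal and raises the entropy by their conditional mutual information.

The proof allows zero probabilities and applies however the search chooses its steps. The same observation gives an explicit search in which every step removes a false independence relation. It also shows that a search on sample data, with a vanishing threshold, eventually returns an I-map.

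**Keywords:** Decomposable Markov networks, chordal graphs, conditional independence, maximum entropy, structure learning.

## 1 Introduction

A decomposable Markov network (DMN) approximates a probability distribution by combining its marginals on the cliques of a chordal graph. The graph is an I-map if every independence relation that it displays is true [12]. A learning procedure sees only a numerical score, so one must explain why improving the score leads to an I-map.

Chow and Liu [2] found the best approximation by a tree. Malvestuto [11] studied approximation by decomposable models, and Wong and Xiang [13] proposed a search that adds links to minimize entropy. Xiang, Wong and Cercone [14] analyzed this search with several links allowed in one step. Hu and Xiang [5] later studied how to schedule the lookahead. Auvray and Wehenkel [1] obtained guarantees for a greedy search when the independence relations of the model are exactly those of an undirected graph.

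Our subject is the main theorem of [14], numbered 7 there.¹ It states the following.

> If the entropy of a DMN exceeds that of the model, then links can be added in stages, each stage giving a DMN of strictly smaller entropy, so that the last DMN has the entropy of the model and its graph is an I-map.

The original proof is the only one we know. It first characterizes the networks of minimum entropy through cross entropy. It then strips leaves from a junction forest until a false independence relation appears. Seven ways of augmenting a two-clique forest are classified, the resulting entropy comparisons are transferred to larger forests, and chordality is checked by Graham reduction.

We replace this development by two short lemmas. There is no need to locate a false independence relation, because comparison with the complete graph shows that the search cannot halt above the entropy of the model. The complete graph appears in [14] only in the termination argument. Using it earlier does not force the search to move there: the conclusion holds whichever improving steps are taken. A single inequality then shows that the final graph is an I-map.

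The ingredients are known. Lemma 1 is the classical maximum entropy property of decomposable models, and the entropy formula in its proof appears in [13]. The construction in Lemma 2 is the Markov combination of Dawid and Lauritzen [4]. Zhao et al. [15, Proposition 3.5] record both the maximum entropy property and the entropy gained by this construction, and use them to bound database queries. The closest earlier form of Lemma 2 is due to Kenig [7, Theorem 4.3], who proves the inequality more generally, for d-separation in directed graphs. Kenig et al. [8, Theorem 5.1], building on Lee [10], prove it for the sepsets of a junction tree, and Jog and Loh [6] give a version for one missing link. Our contribution is the short derivation of the search theorem. None of these results, and no result of [14], is assumed.

Section 2 fixes the terminology. Section 3 interprets the score as a maximum entropy. Section 4 proves the theorem and two refinements. Section 5 shows that a step to the complete graph is sometimes the only one available.

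¹ Theorem and algorithm numbers refer to the manuscript version of [14].

## 2 Background and Terminology

### 2.1 Graphs and junction forests

All graphs are undirected and have the same finite node set $N$. We write $XY$ for $X\cup Y$, and $K$ for the complete graph. A graph is *chordal* if each cycle of length at least four has a chord. A *clique* is a maximal set of pairwise linked nodes. For disjoint sets $X,Z,Y$, the statement $\langle X|Z|Y\rangle$ means that every path from $X$ to $Y$ meets $Z$.

A *junction forest* of a chordal graph arranges its cliques into trees, one for each component, so that the intersection of two cliques in a tree lies in every clique on the path between them. Root each tree, and list all the cliques as $C_1,\dots,C_m$ with parents before children. The *sepset* $S_i$ is the intersection of $C_i$ with its parent, and is empty for a root. Put

$$U_0=\emptyset,\qquad U_i=C_1\cup\dots\cup C_i,\qquad R_i=C_i\setminus S_i.$$

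A clique earlier than $C_i$ either lies in another tree or is reached from $C_i$ through its parent. Hence

$$C_i\cap U_{i-1}=S_i, \tag{1}$$

and $R_1,\dots,R_i$ partition $U_i$.

### 2.2 Models and entropy

Each node is a variable with finitely many values. The *model* is an arbitrary distribution $P$ over $N$. We write $Ind(X,Z,Y)$ when $X$ and $Y$ are conditionally independent given $Z$ under $P$. A graph is an *I-map* of $P$ if $\langle X|Z|Y\rangle$ always implies $Ind(X,Z,Y)$.

For a distribution $Q$, let $H_Q$ denote entropy, and let

$$I_Q(X;Y|Z)=H_Q(X|Z)-H_Q(X|YZ)$$

be the conditional mutual information. Besides the chain rule for entropy, we use three elementary facts [3, Chapter 2]. This quantity is nonnegative, it does not decrease when $X$ or $Y$ is enlarged, and it is zero exactly when $X$ and $Y$ are conditionally independent given $Z$ under $Q$.

The *DMN* of $P$ on a chordal graph $G$ is the pair $(G,P_G)$, where

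$$P_G=\prod_{i=1}^m\frac{P(C_i)}{P(S_i)}=\prod_{i=1}^m P(R_i|S_i).$$

The product is read as zero wherever a clique marginal vanishes. The *score* of $G$ is the entropy $h(G)=H_{P_G}(N)$. Since $K$ has one clique, $P_K=P$ and $h(K)=H_P(N)$.

## 3 The Rationale of the Proof

Say that a distribution $Q$ over $N$ *matches $P$ on $G$* if $Q(C)=P(C)$ for every clique $C$ of $G$. The next lemma says that the score is the largest entropy of a matching distribution. To bound the score from below, we therefore need only exhibit a matching distribution.

**Lemma 1** *Let $G$ be chordal. Then $P_G$ matches $P$ on $G$, and every $Q$ that matches $P$ on $G$ satisfies $H_Q(N)\le h(G)$.*

Proof:

Draw $R_1,\dots,R_m$ in turn, taking $R_i$ from $P(R_i|S_i)$ at the values already drawn for $S_i$. The set $S_i$ is empty or lies in an earlier clique, so by induction it has the marginal $P(S_i)$. Thus the draw is defined with probability one, and $C_i$ has the marginal $P(C_i)$. The resulting distribution is $P_G$, which therefore matches $P$.

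For any matching $Q$, the chain rule and $S_i\subseteq U_{i-1}$ give

$$H_Q(N)=\sum_i H_Q(R_i|U_{i-1})\le\sum_i H_Q(R_i|S_i)=\sum_i H_P(R_i|S_i).$$

Equality holds for $Q=P_G$, since each draw depends on the earlier ones only through $S_i$. Hence

$$h(G)=\sum_i H_P(R_i|S_i), \tag{2}$$

and the lemma follows. □

## 4 The Minimum Entropy Search

Lemma 2 bounds the error of each independence relation displayed by a graph. Theorem 3 is the main theorem, and its proof uses only Lemmas 1 and 2. The remaining results are refinements. Corollary 4 and Theorem 5 describe individual steps, and Corollary 6 treats sample data.

### 4.1 The cost of a false independence relation

If a matching distribution has some dependence across a separator, we can erase that dependence without disturbing any clique. The entropy gained must fit under the score.

**Lemma 2** *Let $G$ be chordal, let $Q$ match $P$ on $G$, and let $\langle X|Z|Y\rangle$ hold in $G$. Then*

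$$I_Q(X;Y|Z)\le h(G)-H_Q(N).$$

Proof:

Let $A$ consist of the nodes reachable from $X$ without meeting $Z$, and let $B=N\setminus AZ$. Then $X\subseteq A$, $Y\subseteq B$, and no link joins $A$ to $B$. So every clique lies in $AZ$ or in $BZ$.

Define $Q'=Q(Z)\,Q(A|Z)\,Q(B|Z)$, with value zero where $Q(Z)=0$. This distribution agrees with $Q$ on $AZ$ and on $BZ$, so it matches $P$ on $G$. By Lemma 1,

$$
\begin{aligned}
h(G)\ge H_{Q'}(N)&=H_Q(Z)+H_Q(A|Z)+H_Q(B|Z)\\
&=H_Q(N)+I_Q(A;B|Z)\\
&\ge H_Q(N)+I_Q(X;Y|Z).\qquad\square
\end{aligned}
$$

### 4.2 Arrival at an I-map

A *step* adds links to a chordal graph $G$ to obtain a chordal graph $G'$ with $h(G')<h(G)$. As in the algorithm of [14], we also require the new links to lie in a single clique of $G'$. The following theorem and its proof are unchanged if this requirement is dropped.

**Theorem 3** *Let $P$ be any model and $G_0$ any chordal graph. Starting from $G_0$, take steps, chosen in any manner, for as long as a step exists. The process halts at a graph $G_k$ that is an I-map of $P$ and satisfies $h(G_k)=H_P(N)$.*

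*In particular, if $h(G_0)>H_P(N)$, there is a sequence of DMNs of $P$, each obtained from the previous one by adding links, such that*

$$h(G_0)>h(G_1)>\dots>h(G_k)=H_P(N)$$

*and $G_k$ is an I-map of $P$.*

Proof:

Each step adds a link, so the process halts at some $G_k$. If $h(G_k)>H_P(N)=h(K)$, adding all the missing links would be a further step. Hence $h(G_k)\le H_P(N)$.

Now apply both lemmas with $Q=P$. Lemma 1 gives $h(G_k)=H_P(N)$. Lemma 2 then gives $I_P(X;Y|Z)=0$ whenever $\langle X|Z|Y\rangle$ holds in $G_k$. Thus $G_k$ is an I-map. □

This completes the proof of the theorem of [14].

### 4.3 Removal of false independence relations

The discussion in [14] adds an interpretation to the theorem: the steps can be chosen to repair false independence relations. We now recover this as well. Lemma 2, applied to the distribution of the new network, shows that a repair lowers the score.

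**Corollary 4** *Let $G\subseteq G'$ be chordal, and let $\langle X|Z|Y\rangle$ hold in $G$. Suppose that $P_{G'}$ agrees with $P$ on $XYZ$, as it does when $XYZ$ lies in a clique of $G'$. Then*

$$h(G)-h(G')\ge I_P(X;Y|Z).$$

*In particular, the score decreases strictly if $Ind(X,Z,Y)$ is false.*²

Proof:

Every clique of $G$ lies in a clique of $G'$, so $P_{G'}$ matches $P$ on $G$ by Lemma 1. Apply Lemma 2 with $Q=P_{G'}$. □

² The hypothesis differs from that of [14, Theorem 6], whose three-clique case needs an extra assumption. Let $x,a,y$ be independent fair bits and let $b=x$. Then $Ind(\{x,a\},\emptyset,\{y,b\})$ is false and $Ind(\{x\},\{a,b\},\{y\})$ is true. Yet adding $(a,b)$ to the links $(x,a)$ and $(b,y)$ leaves the score at four bits.

A whole sequence of repairs can be read from one junction forest of the initial graph. With the notation of Section 2.1, put

$$Y_j=U_{j-1}\setminus S_j,\qquad d_j=I_P(R_j;Y_j|S_j)\qquad(2\le j\le m).$$

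These triples are the ones examined by the leaf removal of [14]. The identity for $\sum_j d_j$ derived below also appears in [8, Theorem 5.1].

**Theorem 5** *Let $G$ be chordal with $m$ cliques. For each $j$ with $d_j>0$, in increasing order, add all missing links within $U_j$. Each such operation is a step. It removes the false relation $Ind(R_j,S_j,Y_j)$ from those displayed by the graph, and it lowers the score by exactly $d_j$. After at most $m-1$ steps, the graph is an I-map with score $H_P(N)$.*

Proof:

Let $G^j$ be $G$ with $U_j$ made complete, so that $G^1=G$ and $G^m=K$. Give the nodes of $R_i$ the *rank* $i$. We first show:

$(*)$ *In $G^j$, if $v$ has rank $i>j$, then its neighbors of rank at most $i$ lie in $C_i$, and so are pairwise linked.*

Such a node $v$ gains no link in passing from $G$ to $G^j$. Let $C_t$ be the first clique of $G$ containing both $v$ and a given neighbor of rank at most $i$. Then $t\ge i$. If $t>i$, equation (1) puts both nodes in $S_t$, and hence in an earlier clique. So $t=i$, proving $(*)$.

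On any cycle of $G^j$ of length at least four, choose a node of highest rank. Its two neighbors on the cycle are linked, by $(*)$ if that rank exceeds $j$, and by the completeness of $U_j$ otherwise. Thus $G^j$ is chordal.

Next, $\langle R_j|S_j|Y_j\rangle$ holds in $G^{j-1}$. Otherwise take a shortest path from $R_j$ to $Y_j$ avoiding $S_j$. If its highest rank exceeded $j$, a node of that rank would be interior and could be bypassed by $(*)$. So the path stays in $R_jY_j$ and contains a link from $R_j$ to $Y_j$. This contradicts $(*)$, because $Y_j\cap C_j=\emptyset$.

Corollary 4 now gives

$$h(G^{j-1})-h(G^j)\ \ge\ d_j=H_P(R_j|S_j)-H_P(R_j|U_{j-1}).$$

Sum over $2\le j\le m$. The left side telescopes to $h(G)-H_P(N)$. By (2) and the chain rule, the right side has the same sum. Hence every one of these inequalities is an equality.

When an index $j$ with $d_j>0$ is reached, the current graph is therefore a subgraph of $G^{j-1}$ with the same score, and it inherits $\langle R_j|S_j|Y_j\rangle$. Completing $U_j$ produces $G^j$, destroys this separation, and lowers the score by $d_j$. The last graph has score $H_P(N)$, so it is an I-map by Lemma 2. □

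### 4.4 Finite databases

With sample data, a step is normally accepted only if its gain exceeds a threshold. Since Lemma 2 is quantitative, it covers this case too.

**Corollary 6** *Let $P_n$ be the empirical distribution of the first $n$ cases in an independent sample from $P$. Let $\delta_n\ge0$ tend to zero. Compute scores from $P_n$, and let $\widehat G_n$ be any chordal graph from which no step lowers the score by more than $\delta_n$. With probability one, $\widehat G_n$ is an I-map of $P$ for all sufficiently large $n$.*

Proof:

Comparison with $K$ shows that the score of $\widehat G_n$ is at most $H_{P_n}(N)+\delta_n$. By Lemma 2 for the model $P_n$, every separation $\langle X|Z|Y\rangle$ of $\widehat G_n$ satisfies $I_{P_n}(X;Y|Z)\le\delta_n$.

With probability one, $P_n\to P$. Entropy is continuous and there are finitely many triples. So for all large $n$, every triple with $I_P(X;Y|Z)>0$ has $I_{P_n}(X;Y|Z)>\delta_n$. No such triple is separated in $\widehat G_n$. □

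## 5 When Is the Complete Graph Unavoidable?

The proof of Theorem 3 uses the availability of a step to $K$. The pseudo-independent models of [14, Theorem 11] show that no proof can forbid this step. Take $\eta\ge3$ binary variables and

$$P(x_1,\dots,x_\eta)=2^{-\eta}\bigl(1+\varepsilon(-1)^{x_1+\dots+x_\eta}\bigr),\qquad 0<|\varepsilon|\le1.$$

Summing out any variable cancels the second term, so the uniform distribution matches $P$ on every chordal $G\ne K$. By Lemma 1, all these graphs have the largest possible score, $\eta\log2$. Since $P$ is not uniform, $h(K)<\eta\log2$. Thus the only step from an incomplete graph leads directly to $K$.

## 6 Discussion

One inequality, Lemma 2, shows that a graph of minimum score is an I-map, that repairing a false independence relation lowers the score, and that the conclusion survives sampling error. For the first purpose alone, one could follow [14, Theorem 2] and combine the cross entropy identity, its equality case, and the fact that factorization implies the global Markov property [9]. Lemma 2 replaces these three facts, and it also replaces the separate analysis of augmentations.

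Like the original theorem, our results place no bound on the size of a step and do not promise a minimal I-map. They give no guarantee for Algorithm 1 of [14], which caps the clique size and never returns to a smaller lookahead. Section 5 shows that the cap can cause failure, and Hu and Xiang [5] give an example in which the schedule does.
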